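# A Determinant Proof of the Characterization of Better-than-Random Multiclass Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Foulle (2025) proved that a model with $m \geq 2$ classes is at least as good as chance exactly when its confusion matrix satisfies $m(m-1)$ quadratic inequalities, or equivalently when it is a maximum likelihood estimator of the target variable. We give a shorter proof. Each of these inequalities is the usual binary test $ad-bc \geq 0$ applied to just two of the true classes, and the theorem follows because a determinant is linear in each row. The proof needs no lifts, no passage to the limit and no preliminary lemma, and zero entries require no special treatment. We also recover the positivity of the global metrics, and we shorten the proofs of two geometric results from the same article. In particular, the 90% share of bad models in the three-class ROC space is obtained by counting 2 pairings out of 15, in place of a six-dimensional integral.

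## 1 Introduction

With two classes, comparing a model with chance comes down to reading the sign of a determinant. With more classes, this test can be applied to each class against all the others, but the answer may then change with the class frequencies. It is therefore natural to require that every One versus Rest model pass the test for every choice of frequencies. Our objective is to turn this infinite family of conditions into a finite one as directly as possible.

The requirement and its solution are due to Foulle (2025), and we know of no other proof. That article converts determinants into lifts, expresses the inverse of a lift as an average of inverse likelihood ratios, and isolates each ratio by letting one prevalence tend to 1. The idea that a condition imposed on all priors reduces to likelihood ratio inequalities is older (see for example Milgrom 1981). Sums of $2\times 2$ minors also appear in the multiclass correlation coefficient of Gorodkin (2004), as written out by Jurman & Furlanello (2010, Section 2). And the method of treating random intervals as random pairings, which we use for the volume, is that of Justicz et al. (1990). None of our proofs relies on a result from these works.

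Section 2 fixes the definitions. Section 3 proves the characterization and compares the proof with the original one. Section 4 deals with its consequences: the sign of the global metrics, the boundary between decent and bad models, and the volume of bad models for three classes.

## 2 Reminders on Models and Resampling

Let $y$ be a target variable and $\hat y$ a model of $y$, both with values in $\{0,\dots,m-1\}$, where $m \geq 2$. The entry $n_{i,j}$ of the confusion matrix counts the observations with $y=i$ and $\hat y=j$. Observations may be weighted, so these entries can be any non-negative real numbers. We write $n_{i.}$ for the row sums, which are assumed positive, $n_{.j}$ for the column sums and $n$ for the total. We set

$$\lambda_i=\frac{n_{i.}}{n},\qquad \mu_j=\frac{n_{.j}}{n},\qquad p_{i,j}=\mathbb P(\hat y=j\mid y=i)=\frac{n_{i,j}}{n_{i.}}.$$

**Definition 1.** *A* resampling *is a vector $w$ of $m$ positive weights. It replaces each $n_{i,j}$ by $w_i n_{i,j}$. We denote by $D_j(w)=ad-bc$ the determinant of the "$j$ versus Rest" table of the resampled data:*

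| | $\hat y\neq j$ | $\hat y=j$ |
|---|---|---|
| $y\neq j$ | $a$ | $b$ |
| $y=j$ | $c$ | $d$ |

Resampling preserves the $p_{i,j}$ and can produce any vector of positive prevalences. The original data correspond to $w=\mathbf 1=(1,\dots,1)$.

**Definition 2.**

- *A model is* at least as good as chance *if $D_j(w)\geq 0$ for all $j$ and all $w$. Otherwise it is* bad.
- *It is* uninformative *if $y$ and $\hat y$ are independent, that is if $p_{i,j}$ never depends on $i$.*
- *It is* decent, *or better than chance, if it is neither bad nor uninformative.*
- *It is a* maximum likelihood estimator *of $y$ if, for every $j$, the likelihood $i\mapsto p_{i,j}$ attains its maximum at $i=j$.*

The first item is the requirement from which Foulle (2025, Section 4.1) starts. That article derives the inequalities below from it, and then adopts them as its Definition 9.

## 3 Characterization of Decent Models

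### 3.1 Main Result

**Theorem 1** (Foulle 2025). *For any $m\geq 2$, the following statements are equivalent:*

1. *The model is at least as good as chance.*
2. *The $m(m-1)$ numbers $\Delta_{i,j}=n_{i.}\,n_{j,j}-n_{j.}\,n_{i,j}$, with $i\neq j$, are non-negative.*
3. *The model is a maximum likelihood estimator of $y$.*

*When they hold, the model is decent if and only if some $\Delta_{i,j}$ is positive. For that $j$, we then have $D_j(w)>0$ for every $w$.*

*Proof.* Fix $j$, and let $r_i=(n_{i.}-n_{i,j},\ n_{i,j})$ count the observations of class $i$ with $\hat y\neq j$ and with $\hat y=j$. Then $\det(r_i,r_j)=\Delta_{i,j}$. The table of Definition 1 has rows $\sum_{i\neq j}w_ir_i$ and $w_jr_j$, so linearity of the determinant gives

$$D_j(w)=w_j\sum_{i\neq j}w_i\,\Delta_{i,j}.\tag{1}$$

If all the $\Delta_{i,j}$ are non-negative, so is $D_j(w)$, and it is positive as soon as one of its terms is. If some $\Delta_{i,j}$ is negative, each extra copy of class $i$ added to the data lowers $D_j$ by the same amount $|\Delta_{i,j}|$, so finitely many copies make it negative. Statements 1 and 2 are thus equivalent.

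Finally, $\Delta_{i,j}=n_{i.}n_{j.}(p_{j,j}-p_{i,j})$. Hence statements 2 and 3 are equivalent, and the $\Delta_{i,j}$ all vanish exactly when the model is uninformative. $\square$

Wherever the generalized likelihood ratio $\mathrm{LR}_{i,j}=p_{j,j}/p_{i,j}$ is defined, the inequality $\Delta_{i,j}\geq 0$ reads $\mathrm{LR}_{i,j}\geq 1$. The proof also tells us exactly which resamplings expose a bad model.

**Example 1.** *Consider the matrix $\begin{pmatrix}2&1&2\\3&2&0\\0&1&4\end{pmatrix}$ from Example 4 of Foulle (2025). We have $\Delta_{1,0}=-5$ and $\Delta_{2,0}=10$, so $D_0(w)=5w_0(2w_2-w_1)$. With one, two and three copies of class 1, this determinant equals $5$, $0$ and $-5$. The last value is the failure observed in that article.*

### 3.2 Comparison with the Original Proof

The following table lists the steps leading from One versus Rest determinants to the characterization.

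| Step | Foulle (2025) | Proof above |
|---|---|---|
| From binary determinants to lifts | Lemma 1, Propositions 1 and 2 | Not needed |
| From binary lifts to multiclass lifts | Proposition 6 | Not needed |
| Decomposition over the classes | Theorem 1 | Linearity of the determinant |
| Isolating one class | Limit in Corollary 2 | Finitely many copies |
| Equality case | Rank criterion of Proposition 5 | Definition of independence |

The original proof is already elementary, and both proofs exploit a linear dependence on the class weights. What we gain is economy: the hypothesis and the conclusion are both signs of $2\times2$ determinants, so nothing has to be converted from one metric to another.

The identity labelled Theorem 1 in Foulle (2025) is a rescaled form of (1). Indeed, $ad-bc=(a+b+c+d)d-(c+d)(b+d)$ gives

$$D_j(\mathbf 1)=n\,n_{j,j}-n_{j.}n_{.j}=n^2\big(\mathbb P(y=\hat y=j)-\lambda_j\mu_j\big).\tag{2}$$

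Dividing (1) at $w=\mathbf 1$ by $n\,n_{j.}$, we obtain that identity:

$$p_{j,j}-\mu_j=\sum_i\lambda_i(p_{j,j}-p_{i,j}).$$

Recall that $\mathrm{Lift}(y=j,\hat y=j)=p_{j,j}/\mu_j$. If all entries are positive, a further division by $p_{j,j}$ yields the second form of the identity, $1/\mathrm{Lift}(y=j,\hat y=j)=\sum_i\lambda_i/\mathrm{LR}_{i,j}$.

Applied to resampled data, equation (2) also shows that $D_j\geq0$ is the condition $\mathrm{Lift}(y=j,\hat y=j)\geq1$ with its denominator cleared. Our theorem therefore covers the formulation by lifts as well.

## 4 Consequences for Metrics and the ROC Space

The three statements in this section are also due to Foulle (2025). They play no part in the proof of Theorem 1.

### 4.1 Global Metrics

**Definition 3.** *With $S=\sum_j\big(\mathbb P(y=\hat y=j)-\lambda_j\mu_j\big)$, the multiclass metrics of Cohen, Matthews and Youden are*

$$\kappa=\frac{S}{1-\sum_j\lambda_j\mu_j},\qquad \mathrm{MCC}=\frac{S}{\sqrt{1-\sum_j\lambda_j^2}\sqrt{1-\sum_j\mu_j^2}},\qquad J=\frac{\sum_jp_{j,j}-1}{m-1}.$$

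**Corollary 1.** *A decent model has $\kappa>0$, $\mathrm{MCC}>0$ and $J>0$.*

*Proof.* By (1) and (2), $n^2S$ is the sum of all the $\Delta_{i,j}$, which is positive. Every $\lambda_j$ is less than 1, and so is every $\mu_j$ because a constant model is uninformative. The denominators are therefore positive. For $J$, choose $i$ such that some $\Delta_{i,j}$ is positive. Then $\sum_jp_{j,j}>\sum_jp_{i,j}=1$. $\square$

### 4.2 Boundary of the Set of Bad Models

**Definition 4.** *The* ROC space *consists of the $m\times m$ matrices $P=(p_{i,j})$ whose rows are probability vectors. We write $E$ for the subset of models that are at least as good as chance.*

By Theorem 1, $E$ is the closed set defined by the inequalities $p_{i,j}\leq p_{j,j}$.

**Proposition 1.** *The boundary of $E$ relative to the ROC space consists of the matrices $P\in E$ such that $p_{k,l}=p_{l,l}$ for some $k\neq l$.*

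*Proof.* Since $E$ is closed, it contains its boundary. If all the inequalities with $i\neq j$ are strict at $P$, they remain so nearby and $P$ is an interior point. Suppose instead that $P\in E$ and $p_{k,l}=p_{l,l}$, and let $Q$ be the permutation matrix exchanging $k$ and $l$. For $0<t\leq1$, the matrix $(1-t)P+tQ$ lies in the ROC space, and its $(k,l)$ entry exceeds its $(l,l)$ entry by $t$. So there are bad models arbitrarily close to $P$. $\square$

### 4.3 Volume of Bad Models for Three Classes

We keep the symmetry argument of Foulle (2025, Proposition 8) and replace its integral by a count.

**Proposition 2.** *For $m=3$, bad models make up exactly $\frac9{10}$ of the volume of the ROC space.*

*Proof.* For each row $i$, independently, draw two independent uniform points of $[0,1]$ and sort them as $u_i<v_i$. Take $(u_i,\ v_i-u_i,\ 1-v_i)$ as row $i$. This is an affine bijection between triangles, so the resulting matrix is uniform in the ROC space. Almost surely each column has a unique largest entry, and we say that the row containing it *wins* the column. By Theorem 1, the model is then decent if row $j$ wins column $j$ for every $j$, and bad otherwise.

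Row $i$ wins both columns 0 and 2 exactly when $[u_i,v_i]$ lies inside the other two intervals. Number the six endpoints from left to right. The intervals pair up these numbers, and the $5\cdot3=15$ pairings are equally likely. An interval inside both others has two endpoints on each side of it, one from each of the other intervals. This leaves exactly two pairings:

$$\{3,4\},\{2,5\},\{1,6\}\qquad\text{and}\qquad\{3,4\},\{1,5\},\{2,6\}.$$

So columns 0 and 2 have the same winner with probability $\frac2{15}$. By symmetry, this holds for each of the three pairs of columns. These three events are disjoint, since the rows have equal sums and no row can win every column. Outside these events the three winners are distinct, and their six arrangements are equally likely by symmetry of the rows. Hence

$$\mathbb P(\text{decent})=\frac16\left(1-3\cdot\frac2{15}\right)=\frac1{10}.\qquad\square$$

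With the six off-diagonal entries as coordinates, the ROC space has volume $(1/2)^3$, so bad models have volume $\frac9{80}$.

## 5 Conclusion

A One versus Rest determinant is a weighted sum of determinants involving two classes each, and resampling lets us choose the positive weights freely. This observation gives the whole characterization of decent models, including its equality case, for any number of classes. The positivity of the global metrics follows by summation, the boundary by moving along one line segment, and the three-class volume by pairing six points.

## References

Sébastien Foulle. Mathematical characterization of better-than-random multiclass models. *Transactions on Machine Learning Research*, 2025. https://openreview.net/forum?id=VdW9SkALSd

Jan Gorodkin. Comparing two K-category assignments by a K-category correlation coefficient. *Computational Biology and Chemistry*, 28:367–374, 2004.

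Giuseppe Jurman and Cesare Furlanello. A unifying view for performance measures in multi-class prediction. arXiv:1008.2908, 2010.

Joyce Justicz, Edward R. Scheinerman, and Peter Winkler. Random intervals. *The American Mathematical Monthly*, 97:881–889, 1990.

Paul R. Milgrom. Good news and bad news: Representation theorems and applications. *The Bell Journal of Economics*, 12(2):380–391, 1981.
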